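\documentclass[12pt]{amsart}
\usepackage{a4wide}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bs}{\bar{\sigma}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sd}{sd}

\begin{document}

\title[The least premium forced by a Vasicek rate]{Portfolio choice under monotone preferences - the least premium forced by a Vasicek interest rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a monotone mean-variance investor in a complete market whose short rate follows, under the physical measure, the Vasicek equation with volatility $\bs>0$ and speed of mean reversion $\alpha\geq0$. The investor's premium over the zero-coupon bond is proportional to the squared maximal Sharpe ratio. We ask how small the market price of risk can make this square, simultaneously for all horizons up to $T$. Let $\kappa=\bs^{2}\min(T,1/\alpha)^{3}$ be finite. If the price of risk may depend on the whole past, the answer is $\min(\kappa,\kappa^{1/4})$, up to absolute constants. In particular, a random walk rate forces a Sharpe ratio of order at least $T^{3/8}$ at some horizon in $[0,T]$ when $T$ is large, and this exponent is sharp. For $\alpha>0$, $T=\infty$ and prices of risk which are Markov or have finite memory, the answer is exactly $e^{\kappa/2}-1$.
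\end{abstract}

\maketitle

\section{Introduction}

Monotone mean-variance preferences were proposed by Maccheroni et al. \cite{MMRT} as the smallest correction of the Markowitz criterion under which more wealth is never worse. Trybu{\l}a and Zawisza \cite{TZ} optimized them in a complete market with a stochastic short rate. They treated models with bounded coefficients and the Vasicek model with a constant market price of risk $\lambda$, and obtained a value function of the form $Hx+Gy$. For the horizon $T$, the number $K(T):=-G$ at time zero is one plus the square of the best available Sharpe ratio, and $y(K(T)-1)$ is what the investor gains in comparison with holding the zero-coupon bond.

If the rate is deterministic, then $\lambda=0$ removes this premium for every horizon. In the Vasicek example of \cite{TZ}, where $dr_t=(\bar\theta-\alpha r_t)dt+\bs dW_t$, one has instead
\begin{equation}\label{gauss}
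K(T)=\exp\left\{\int_0^T\big(\lambda+\bs b(s)\big)^2ds\right\},\qquad b(s)=\int_0^se^{-\alpha u}du,
\end{equation}
and no constant $\lambda$ removes it. This suggests a question. \emph{How much of the premium is forced by the law of the short rate alone, whatever the market price of risk may be?}

We answer it for the Vasicek rate, including the random walk case $\alpha=0$. Put $\kappa=\bs^2\min(T,1/\alpha)^3$ and suppose that $\kappa<\infty$. Theorem \ref{main} states that, up to absolute constants,
\[
\inf_{\lambda}\ \sup_{t\leq T}\ \big(K(t)-1\big)\asymp\min\big(\kappa,\kappa^{1/4}\big),
\]
where $\lambda$ runs over all adapted prices of risk which admit a martingale measure. Formula (\ref{gauss}) would suggest exponential growth in $\kappa$, and this is indeed what happens in the usual class of models. By Theorem \ref{memory}, for $\alpha>0$ and $T=\infty$ the infimum over all functions $\lambda(r_t,t)$, and even over all prices of risk with finite memory, equals $e^{\kappa/2}-1$. The market which attains the order $\kappa^{1/4}$ remembers the running minimum of the bank account.

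The exponent has a simple origin. Let $\bs=1$ and $\alpha=0$, so that $\kappa^{1/4}=T^{3/4}$. State prices have to concentrate on paths whose terminal rate is close to the forward rate, which costs a factor $T^{-1/2}$ in probability. On these paths the bank account, measured against the initial yield curve, must also be near its historical minimum. This costs a further $T^{-1/4}$, the persistence probability of integrated Brownian motion found by Sinai \cite{Sinai}. The difficulty is that the yield curve is not given: it changes with $\lambda$ and may be very irregular.

For further work on monotone mean-variance portfolios we refer to Trybu{\l}a and Zawisza \cite{TZ2}, \v{C}ern\'y \cite{Cerny}, Strub and Li \cite{SL}, Hu et al. \cite{HSX} and \v{C}ern\'y et al. \cite{CRS}, and for complete markets with an unbounded random rate to Chen et al. \cite{CHL}. In these papers the market is given. The qualitative fact behind our question, that with random rates expected returns cannot be equal across assets for all holding periods, goes back to Cox et al. \cite{CIR}. The link between Sharpe ratios and pricing kernels is due to Hansen and Jagannathan \cite{HJ}. Bounds on Sharpe ratios are used as a pricing restriction by Cochrane and Sa\'a-Requejo \cite{CS} and as a restriction on term structure models by Duffee \cite{Duffee}.

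The dispersion of pricing kernels over long horizons is studied by Alvarez and Jermann \cite{AJ}, Hansen and Scheinkman \cite{HS} and Backus et al. \cite{BCZ}. The known way to keep it bounded is a transition independent kernel in the sense of Ross \cite{Ross}, see also Qin and Linetsky \cite{QL}. With the Vasicek rate as the state variable this gives $\lambda=-\bs/\alpha$ (see Brody et al. \cite{BHM}), hence the bound $e^{\kappa/2}$. To our knowledge, neither a polynomial upper bound nor a growing lower bound valid for all $\lambda$ has been given before. The counting argument in Lemma \ref{persist} is adapted from Dembo et al. \cite{DDG}, and the first step in the proof of Theorem \ref{memory} follows the idea of Kakutani \cite{Kak}.

\section{General model description}

Let $(\F_t,t\geq0)$ be the augmented filtration of a Brownian motion $W$ on $(\Omega,\F,P)$. We write $\E_t$ for the conditional expectation given $\F_t$ and $\|\cdot\|_p$ for the norm of $L^p(P)$. The bank account, the risky asset and the short rate satisfy
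\begin{equation}\label{model}
\left\{
\begin{aligned}
dB_t&=r_tB_tdt,\qquad B_0=1,\\
dS_t&=(r_t+\lambda_t\sigma(t))S_tdt+\sigma(t)S_tdW_t,\\
dr_t&=(\bar\theta-\alpha r_t)dt+\bs dW_t,
\end{aligned}
\right.
\end{equation}
where $\alpha\geq0$, $\bs>0$, $\bar\theta,r_0\in\mathbb{R}$, and $\sigma$ is a positive continuous function. We use the convention $1/0=\infty$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line. We make no attempt to optimize them.

\begin{definition}
The class $\Lambda$ of market prices of risk consists of all progressively measurable, pathwise locally square integrable processes $\lambda$ such that $Z=\mathcal{E}(-\int\lambda\,dW)$ is a martingale.
\end{definition}

By the martingale representation theorem, every strictly positive martingale starting from $1$ arises in this way. For such a $Z$, and more generally for every nonzero nonnegative martingale $Z$, we set
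\[
M_t=\frac{Z_t}{B_t},\qquad\Gamma(t)=\E M_t,\qquad m_t=\frac{M_t}{\Gamma(t)},\qquad K(t)=\E m_t^2,
\]
with $K(t)=\infty$ if $M_t\notin L^2$. Thus $\Gamma(t)$ is the price of the bond maturing at $t$, and $m_t$ is the density of the forward measure. We write $K_\lambda$ when the dependence on $\lambda$ matters.

Suppose that $s\leq t$, that $K(s)$ and $K(t)$ are finite, and that $\xi$ is $\F_s$-measurable and either nonnegative or square integrable. The martingale property of $Z$ gives
\begin{equation}\label{basic}
\E[m_s\xi]=\frac{\Gamma(t)}{\Gamma(s)}\,\E[m_tR\xi]=\frac{\E[m_tR\xi]}{\E[m_tR]},\qquad R=\frac{B_t}{B_s}.
\end{equation}

\subsection*{The value function}

Fix a horizon $T<\infty$. If the amount $\pi_t$ is held in the risky asset, the wealth satisfies
\[
dX^\pi_t=\big(\pi_t\lambda_t\sigma(t)+r_tX^\pi_t\big)dt+\pi_t\sigma(t)dW_t,\qquad X_0^\pi=x.
\]
We call a progressively measurable $\pi$ admissible if $\int_0^T\pi_t^2dt<\infty$ and $\sup_{t\leq T}|X^\pi_t|\in L^p$ for some $p>2$. This is slightly more than is required in \cite{TZ}, and it lets us treat all of $\Lambda$ at once. For $y>0$ the value of the game of \cite{TZ} is
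\[
V=\inf_\pi\ \sup_D\ \E\big[-DX_T^\pi-yD^2\big],
\]
where $D$ runs over the strictly positive, square integrable, $\F_T$-measurable probability densities. The next lemma is a version of the standard duality, cf. \cite{MMRT,Cerny}.

\begin{lemma}\label{value}
Let $\lambda\in\Lambda$. If $K(T)<\infty$, then $V=-x/\Gamma(T)-yK(T)$. Otherwise $V=-\infty$.
\end{lemma}

\begin{proof}
Let $dQ=Z_TdP$ and let $\mathcal{D}=\{B_T\xi:\xi\in L^\infty(\F_T)\}$, a dense subspace of $L^2(\F_T)$. By martingale representation, every element $B_T\xi$ of $\mathcal{D}_x=\{X\in\mathcal{D}:\E[M_TX]=x\}$ is the terminal value of the admissible wealth process $B_t\E^Q_t\xi$.

Suppose that $M_T\in L^2$ and drop the argument $T$. For an admissible $\pi$, H\"older's inequality gives $\E^Q\sup_{t\leq T}|X_t^\pi/B_t|<\infty$. So $X^\pi/B$ is a $Q$-martingale, and the choice $D=m$ shows that $V\geq-x/\Gamma-yK$. The variable $X^*=x/\Gamma+2y(K-m)$ has price $x$, so it lies in the closure of $\mathcal{D}_x$. For $X\in\mathcal{D}_x$ and any $D$,
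\[
\E[DX+yD^2]-\frac{x}{\Gamma}-yK=y\|D-m\|_2^2+\E[(D-m)(X-X^*)]\geq-\frac{\|X-X^*\|_2^2}{4y},
\]
which proves the opposite inequality.

If $M_T\notin L^2$, the price functional is unbounded on $\mathcal{D}$, so $\mathcal{D}_x$ is dense in $L^2(\F_T)$. It remains to note that $\E[DX+yD^2]\geq a-\|X-a\|_2^2/(4y)$ for every constant $a$.
\end{proof}

The payoff $x/\Gamma(T)$ of the bond gives the value $-x/\Gamma(T)-y$. Hence $y(K(T)-1)$ is the investor's premium, and $\sqrt{K(T)-1}=\sd(m_T)$ is the maximal Sharpe ratio of \cite{HJ}. For constant $\lambda$ the variable $\log M_T$ is Gaussian, and computing its variance gives (\ref{gauss}).

\subsection*{Formulation of the problem}

For $T\in(0,\infty]$ we want to determine
\[
\Pi(T):=\inf_{\lambda\in\Lambda}\ \sup_{t\leq T}\ \big(K_\lambda(t)-1\big),
\]
where $t$ runs over finite horizons, in terms of $\kappa=\bs^2\min(T,1/\alpha)^3$.

\begin{remark}\label{normal}
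Adding a deterministic function to $r$ multiplies $M_t$ by a deterministic factor and does not change $m_t$. So we may choose $r_0$ and $\bar\theta$ freely. Next, for $\tau=\bs^{-2/3}$ the rate $\tau r_{\tau t}$ has volatility $1$, speed $\alpha\tau$ and bank account $B_{\tau t}$. This change of the time unit preserves $\Pi$ and $\kappa$. In Sections \ref{sec:lower} and \ref{sec:upper} we therefore assume that $\bs=1$. Strategies will not appear again, and from now on $\pi$ denotes the usual constant.
\end{remark}

\section{Estimates valid for every price of risk}\label{sec:lower}

In this section $\bs=1$ and $r_0=\bar\theta=0$. For small $\kappa$ it is enough to compare two horizons.

\begin{lemma}\label{short}
Let $0<2\tau\leq\min(1,1/\alpha)$. For every nonzero nonnegative martingale $Z$,
\[
\max\big(K(\tau),K(2\tau)\big)-1\geq c\tau^3.
\]
\end{lemma}

\begin{proof}
Denote the left hand side by $s^2$, where $s\geq 0$. We may assume that $s\leq1$. Let $\xi=r_\tau/\sd(r_\tau)$ and $R=B_{2\tau}/B_\tau$. The variable $\log R$ is centered Gaussian with variance at most $1$, and Gaussian integration by parts gives
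\[
\E[R\xi]=\E[R]\Cov(\log R,\xi)\geq\sd(r_\tau)\,b(\tau)\geq\tau^{3/2}/e.
\]
On the other hand, $|\E[m_\tau\xi]|\leq s$, so (\ref{basic}) yields
\[
\E[R\xi]\leq\E[m_{2\tau}R\xi]+s\|R\xi\|_2=\E[m_\tau\xi]\,\E[m_{2\tau}R]+s\|R\xi\|_2\leq Cs.\qedhere
\]
\end{proof}

For large $\kappa$ we need a persistence estimate in discrete time with a parabolic boundary. Let $I_t=\int_0^tW_sds$, and for $q\in\mathbb{R}$ and real $L\geq1$ define
\[
p(q,L)=P\big(I_j\leq qj+2j^2/\sqrt{L}\ \text{ for all integers }1\leq j\leq L\big).
\]

\begin{lemma}\label{persist}
We have $p(q,L)\leq Ce^qL^{-1/4}$.
\end{lemma}

\begin{proof}
Put $v=2/\sqrt L$ and $n=\lfloor L\rfloor$. We begin with $q=-1$. For integers $k\in[n,2n]$ let $E_k$ be the event that for all $j=1,\dots,n$
\[
\int_k^{k+j}(W_s-W_k)ds\leq-j+vj^2\qquad\text{and}\qquad\int_{k-j}^k(W_k-W_s)ds\leq-j+vj^2.
\]
By independence of increments, $P(E_k)=p(-1,L)^2$. Suppose that $E_k$ and $E_{k+j}$ both occur. Adding the first inequality for $k$ to the second one for $k+j$, we get $W_{k+j}-W_k\leq-2+2vj$. So the numbers $W_k-2vk$ for which $E_k$ occurs are at distance at least $2$ from each other, and there are at most $1+\sup_{s\leq2L}|W_s|+vL$ of them. Taking expectations gives $Lp(-1,L)^2\leq C\sqrt L$, that is, $p(-1,L)\leq CL^{-1/4}$.

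The process $I'_j=I_{j+1}-I_1-jW_1$ is a copy of $I$ independent of $\F_1$. Therefore
\[
p(-1,L)\geq P(I_1\leq-1,\ W_1\leq-2)\,p(1,L),
\]
and $p(1,L)\leq CL^{-1/4}$. For an integer $1\leq k\leq\sqrt L$ we keep only the times divisible by $k^2$ and use Brownian scaling, which gives $p(k,L)\leq p(1,L/k^2)\leq C\sqrt kL^{-1/4}$. The last bound is trivial for $k>\sqrt L$. This proves the lemma for $q\geq0$.

Let $q<0$. If $L<2$, then $p(q,L)\leq P(I_1\leq q+2)\leq Ce^q$. If $L\geq2$, the event defining $p(q,L)$ implies that $I_1\leq q+2$ and
\[
I'_j\leq(6+|I_1|+|W_1|)j+2j^2/\sqrt{L-1},\qquad1\leq j\leq L-1.
\]
Conditioning on $\F_1$ and using the case already proved, we obtain
\[
p(q,L)\leq CL^{-1/4}\,\E\big[e^{q+2-I_1}e^{6+|I_1|+|W_1|}\big]\leq Ce^qL^{-1/4}.\qedhere
\]
\end{proof}

\begin{lemma}\label{long}
There is an absolute constant $N_0$ with the following property. If $N\geq N_0$ is an integer and $\alpha(N+1)\leq1$, then for every nonzero nonnegative martingale $Z$
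\[
K:=\max_{n=0,\dots,N+1}K(n)\geq cN^{3/4}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1. Reduction to $\alpha=0$.} For $t\leq N+1$ the law of $r$ on $[0,t]$ has density
\[
\rho_t=\exp\left\{-\frac\alpha2(r_t^2-t)-\frac{\alpha^2}2\int_0^tr_s^2ds\right\}\leq\sqrt e
\]
with respect to the Wiener measure $P^0$. The process $Z\rho$ is a $P^0$-martingale, and
\[
\E^0[M_t\rho_t]=\E M_t,\qquad\E^0[(M_t\rho_t)^2]\leq\sqrt e\,\E M_t^2.
\]
So it suffices to consider $r=W$. We may also assume that $K\leq N$.

\emph{Step 2. A rough bound for forward rates.} For $0\leq n\leq N$ put
\[
f_n=\log\frac{\Gamma(n)}{\Gamma(n+1)},\qquad\zeta_n=\int_n^{n+1}(r_s-r_n)ds.
\]
The variable $\zeta_n$ is independent of $\F_n$ and has the law $N(0,1/3)$. By (\ref{basic}), for $\F_n$-measurable $\xi\geq0$,
\begin{equation}\label{forward}
\E[m_n\xi]=\E\big[m_{n+1}\,\xi\,e^{r_n-f_n+\zeta_n}\big].
\end{equation}
If $g$ is standard normal, then $\E[m_kg]\leq\log\E[m_ke^g]\leq1+\frac12\log K$ for $k\leq N+1$, by the Jensen and Cauchy-Schwarz inequalities. Taking $\xi=1$ and $\xi=e^{-r_n}$ in (\ref{forward}) and using the same two inequalities, we get
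\[
\E[m_{n+1}(r_n+\zeta_n)]\leq f_n\leq\E[m_nr_n]+\tfrac13+\tfrac12\log K.
\]
Hence $|f_n|\leq C\sqrt N\log N$.

\emph{Step 3. Choice of the horizon.} We look for a date before which the forward curve does not fall too quickly. Let $n\in\{0,\dots,N\}$ maximize
\[
\arctan\big(f_n/\sqrt N\big)+2\pi n/N.
\]
Comparison with the value at $N$ shows that $n>N/2$. Set
\[
f=f_n,\qquad a=\frac f{\sqrt N},\qquad L=\frac N{36\pi^2(1+a^2)^2}.
\]
Then $L\leq n/2$, and by Step 2 we have $L\geq1$ if $N_0$ is large enough. For $0\leq x\leq1$ we have $\arctan(a+x)-\arctan a\geq x/(3(1+a^2))$. For $x=i/\sqrt{LN}$ the right hand side equals $2\pi i/N$, so the maximality of $n$ implies
\begin{equation}\label{slope}
f_{n-i}\leq f+i/\sqrt L,\qquad1\leq i\leq L.
\end{equation}

\emph{Step 4. Localization of $m_n$.} By (\ref{basic}), for $1\leq j\leq n$,
\[
\E\left[m_n\exp\left\{\int_{n-j}^nr_sds-\sum_{i=1}^jf_{n-i}\right\}\right]=1.
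\]
Under the measure $m_ndP$ the expression in braces therefore exceeds $2j$ with probability at most $e^{-2j}$. Summing over $j$ and using (\ref{slope}), we see that $\E[m_n\one_E]\geq1/2$, where
\[
E=\left\{\int_{n-j}^n(r_s-f)ds\leq2j+j^2/\sqrt L\ \text{ for all integers }1\leq j\leq L\right\}.
\]
Let $z=r_n-f$. We apply (\ref{forward}) on the part of $E$ where $z<0$, and then the Cauchy-Schwarz inequality:
\begin{equation}\label{key}
\frac12\leq\E\big[m_n\one_{E\cap\{z\geq0\}}\big]+\E\big[m_{n+1}\one_{E\cap\{z<0\}}e^{z+\zeta_n}\big]\leq C\sqrt K\,\Big(\E\big[\one_Ee^{-2z^-}\big]\Big)^{1/2}.
\end{equation}

\emph{Step 5. The last expectation.} Write $r_{n-s}=\beta_s+(1-s/n)(z+f)$, where $\beta$ is a Brownian bridge of length $n$, independent of $z$. Then
\[
\int_{n-j}^n(r_s-f)ds=\int_0^j\beta_sds+zj\left(1-\frac j{2n}\right)-\frac{fj^2}{2n}.
\]
Since $|f|/(2n)\leq|a|/\sqrt N\leq1/\sqrt L$, on $E$ we have
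\[
\int_0^j\beta_sds\leq\left(2+z^--\tfrac12z^+\right)j+2j^2/\sqrt L,\qquad1\leq j\leq L.
\]
On $[0,n/2]$ the law of $\beta$ has density at most $\sqrt2$ with respect to the Wiener measure. So Lemma \ref{persist} gives
\[
P(E\mid z)\leq Ce^{z^--z^+/2}L^{-1/4}\leq Ce^{z^--z^+/2}(1+|a|)N^{-1/4}.
\]
The density of $z$ at a point $u$ is at most
\[
CN^{-1/2}\exp\left\{-\tfrac12\big(a+u/\sqrt N\big)^2\right\}\leq CN^{-1/2}\,\frac{1+|u|}{1+|a|},
\]
because $1+|a|\leq(1+|a+u/\sqrt N|)(1+|u|)$. The factors containing $a$ cancel, and
\[
\E\big[\one_Ee^{-2z^-}\big]\leq CN^{-3/4}\int_{\mathbb{R}}(1+|u|)e^{-u^--u^+/2}du\leq CN^{-3/4}.
\]
Together with (\ref{key}) this completes the proof.
\end{proof}

\section{A market with a small premium}\label{sec:upper}

In this section $\bs=1$ and $0\leq\alpha\leq1/100$. Using Remark \ref{normal}, we choose
\[
dr_t=-(\sqrt\alpha+\alpha r_t)dt+dW_t,\qquad r_0=0.
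\]
Let $B^*_t=\min_{s\leq t}B_s$, and for integers $n\geq0$ define
\[
A_n=\{|r_n|\leq1,\ B_n\leq eB_n^*\}.
\]
We are going to construct a bounded pricing kernel whose mean on $[n,n+1]$ is at least $cP(A_n)$. To estimate $P(A_n)$ we use two known results. The first is the bound of Sinai \cite{Sinai} (see also \cite[Remark 1.5]{DDG}):
\begin{equation}\label{sinai}
P\Big(\max_{s\leq L}I_s\leq1\Big)\geq cL^{-1/4},\qquad L\geq1.
\end{equation}
The second is a consequence of Slepian's inequality \cite{Slepian}. For a continuous centered Gaussian process with nonnegative covariances, the events that it stays below given continuous curves on two given intervals are nonnegatively correlated.

\begin{lemma}\label{record}
Let $n\geq1$ and $\ell=\min(n,1/\alpha)$. Then $P(A_n)\geq c\ell^{-3/4}$.
\end{lemma}

\begin{proof}
The variance of $r_n$ lies between $c\ell$ and $\ell$, and $|\E r_n|\leq\sqrt\ell$. Since $\ell\geq1$, we get $P(-1\leq r_n\leq0)\geq c\ell^{-1/2}$. Given $r_n=z$, the reversed path is an Ornstein-Uhlenbeck bridge,
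\[
r_{n-s}=\beta_s+zk(s)-d(s),\qquad k(s)=\frac{\sinh\alpha(n-s)}{\sinh\alpha n},\qquad d(s)=\frac{1-k(s)-k(n-s)}{\sqrt\alpha},
\]
where $\beta$ is centered Gaussian and $\E[\beta_s\beta_u]=\alpha^{-1}\sinh(\alpha s)k(u)\geq0$ for $s\leq u$. For $\alpha=0$ these formulas are understood as limits, so that $k(s)=1-s/n$ and $d=0$. The function $k$ is decreasing, and
\[
d\geq0,\qquad(1-s/n)e^{-\alpha s}\leq k(s)\leq e^{-\alpha s}.
\]
For $z\in[-1,0]$ the event $A_n$ is implied by the intersection of
\[
E_1=\left\{\int_0^s\beta_udu\leq1,\ \ s\leq\frac\ell2\right\}\quad\text{and}\quad E_2=\left\{\int_0^s(\beta_u-d(u))du\leq0,\ \ \frac\ell2\leq s\leq n\right\}.
\]
By Slepian's inequality it is enough to show that $P(E_1)\geq c\ell^{-1/4}$ and $P(E_2)\geq c$.

Comparing covariances, we see that $\beta$ has the same law on $[0,n)$ as $k(s)W_{\tau(s)}$, where
\[
\tau(s)=\frac{\sinh\alpha s}{\alpha k(s)}=\int_0^s\frac{du}{k(u)^2}.
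\]
The lower bound for $k$ gives $\tau(\ell/2)\leq6\ell$. Since $k^3$ is positive and decreasing with $k(0)=1$, integration by parts yields
\[
\int_0^sk(u)W_{\tau(u)}du=\int_0^sk(u)^3\,dI_{\tau(u)}\leq\max_{u\leq\tau(s)}I_u.
\]
Thus the estimate for $E_1$ follows from (\ref{sinai}).

The probability of $E_2$ is invariant under Brownian scaling, which replaces $(\alpha,n)$ by $(\alpha\ell,n/\ell)$. So in this paragraph we assume that $\ell=1$: either $n=1$ and $\alpha\leq1$, or $\alpha=1$ and $n\geq1$ is real. In both cases $\int_0^sd(u)du\geq s-2$ and $\E[\beta_s\beta_u]\leq e^{-\alpha|u-s|}$. In particular $\Var\beta_s\leq1$, and $\Var\int_0^j\beta_udu\leq2j$ for integers $j\leq n$. We split the integral at $j=\lfloor s\rfloor$, and use the Gaussian tail bound for the first part and Chebyshev's inequality for the second. For $R>0$ this gives
\[
P\left(\int_0^s\beta_udu>s+R\ \text{ for some }s\leq n\right)\leq\sum_{j\geq0}\left(e^{-(j+R)/16}+\frac4{(j+R)^2}\right).
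\]
Fix an absolute $R$ for which the sum is at most $1/2$, and a smooth function $\psi$ supported in $(0,1/2)$ with integral $R+2$. With probability at least $1/2$ the process $\beta-\psi$ satisfies the inequalities defining $E_2$. The Cameron-Martin formula and the Cauchy-Schwarz inequality give
\[
P(E_2)\geq\frac14\exp\left\{-\int\big(\psi'(u)^2+\alpha^2\psi(u)^2\big)du\right\}\geq c.\qedhere
\]
\end{proof}

State prices placed on $A_n$ at time $n$ have to be continued beyond $n$ without losing the martingale property. The next lemma sends them to a region of high rates, where discounting makes them harmless.

\begin{lemma}\label{tube}
For every integer $n\geq0$ there is a nonnegative martingale $U^n$, equal to $1$ on $[0,n]$, such that on $A_n$
\[
U_t^n\frac{B_n}{B_t}\leq Ce^{-(t-n)}\quad\text{for }t\geq n,\qquad\E_n\left[U_t^n\frac{B_n}{B_t}\right]\geq e^{-6}\quad\text{for }n\leq t\leq n+1.
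\]
\end{lemma}

\begin{proof}
Let $w_s=W_{n+s}-W_n-s$ and let $\rho$ be the first time at which $|w_s|=\pi/2$. Define
\[
U^n_{n+s}=e^{w_s+s}\cos(w_s)\,\one_{\{s<\rho\}},\qquad s\geq0.
\]
This is the real part of the complex martingale $\exp\{(1+i)(W_{n+s}-W_n)-is\}$ stopped at $\rho$, and $0\leq U^n_{n+s}\leq e^{s+\pi/2}$. Solving the equation for $r$, we get
\[
r_{n+s}=e^{-\alpha s}r_n+(1-\sqrt\alpha)b(s)+w_s-\alpha\int_0^se^{-\alpha(s-u)}w_udu.
\]
On $A_n$ and for $s<\rho$ we therefore have $|r_{n+s}-(1-\sqrt\alpha)b(s)|\leq1+\pi<5$. In particular $r_{n+s}\geq-5$. If also $s\geq10$, then $(1-\sqrt\alpha)b(s)\geq9e^{-1/10}>7$, so $r_{n+s}\geq2$. Hence $B_n/B_{n+s}\leq e^{70-2s}$, which proves the first claim. If $s\leq1$, then $r_{n+s}\leq6$, and the second claim follows from $\E_nU^n_{n+s}=1$.
\end{proof}

\begin{lemma}\label{construction}
There exists $\lambda\in\Lambda$ such that $K_\lambda(t)\leq C\big(1+\min(t,1/\alpha)\big)^{3/4}$ for all $t\geq0$.
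\end{lemma}

\begin{proof}
Define
\begin{equation}\label{kernel}
\widetilde Z_t=\sum_{n\geq0}\E_t[\one_{A_n}B_n]\,U^n_t=\sum_{n\leq t}\one_{A_n}B_nU_t^n+\sum_{n>t}\E_t[\one_{A_n}B_n].
\end{equation}
Each process $\E_t[\one_{A_n}B_n]U^n_t$ is a nonnegative martingale. By Lemma \ref{tube}, the sum over $n\leq t$ is at most $CB_t$.

On $A_n$ the conditional law of $\int_n^{n+1}r_sds$ given $\F_n$ is Gaussian with mean at most $1$ and variance at least $c$. So with conditional probability at least $c$ we have $B_{n+1}\leq e^{-2}B_n$, and in that case $B_n^*-B_{n+1}^*\geq(e^{-1}-e^{-2})B_n$. This shows that
\[
\one_{A_n}B_n\leq C\,\E_n\big[B_n^*-B^*_{n+1}\big].
\]
The right hand sides telescope, so the sum over $n>t$ in (\ref{kernel}) is at most $CB_t^*\leq CB_t$. We conclude that $\widetilde Z_t\leq CB_t$, and by monotone convergence $\widetilde Z$ is a martingale. We take its continuous version.

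Let $n>t$. Whatever the path of $r$ up to time $t$, the event $A_n$ contains a nonempty open set of continuations. Indeed, take a neighbourhood of a continuation which soon becomes negative, stays negative, has a sufficiently negative integral and ends at $-1/2$. The conditional law of $r$ has full support, so $\widetilde Z_t>0$ a.s. A nonnegative martingale stays at zero once it gets there, so the paths of $\widetilde Z$ are strictly positive. Hence $Z=\widetilde Z/\widetilde Z_0$ corresponds to some $\lambda\in\Lambda$.

Finally, $\E[\widetilde Z_t/B_t]\geq e^{-6}P(A_{\lfloor t\rfloor})$ by Lemma \ref{tube}. Since $\widetilde Z/B\leq C$, we get
\[
K_\lambda(t)=\frac{\E[(\widetilde Z_t/B_t)^2]}{(\E[\widetilde Z_t/B_t])^2}\leq\frac C{\E[\widetilde Z_t/B_t]}\leq\frac C{P(A_{\lfloor t\rfloor})}.
\]
It remains to use Lemma \ref{record} and $P(A_0)=1$.
\end{proof}

\section{Final solution}

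We return to arbitrary parameters in (\ref{model}).

\begin{theorem}\label{main}
There are absolute constants $c,C>0$ with the following property. Let $\alpha\geq0$, $\bs>0$, $\bar\theta,r_0\in\mathbb{R}$ and $T\in(0,\infty]$, and suppose that $\kappa=\bs^2\min(T,1/\alpha)^3$ is finite. Then
\[
c\min\big(\kappa,\kappa^{1/4}\big)\leq\Pi(T)\leq C\min\big(\kappa,\kappa^{1/4}\big).
\]
Moreover, there is a single $\lambda\in\Lambda$, independent of $T$, such that
\begin{equation}\label{single}
K_\lambda(t)\leq C\big(1+\bs^2\min(t,1/\alpha)^3\big)^{1/4}\qquad\text{for all }t\geq0.
\end{equation}
\end{theorem}

\begin{proof}
By Remark \ref{normal} we may assume that $\bs=1$. Let $\ell=\min(T,1/\alpha)$, so that $\kappa=\ell^3$.

If $\ell$ exceeds a suitable absolute constant $\ell_0$, the lower bound follows from Lemma \ref{long} with $N=\lfloor\ell\rfloor-1$. If $\ell\leq\ell_0$, it follows from Lemma \ref{short} with $2\tau=\min(\ell,1)$.

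If $\ell\geq100$, then $\alpha\leq1/100$, and the upper bound follows from Lemma \ref{construction}. If $\ell<100$, we use (\ref{gauss}). For $T\leq1/\alpha$ the choice $\lambda=0$ gives $\log K(t)\leq t^3/3$. For $T>1/\alpha$ the choice $\lambda=-1/\alpha$ gives $\log K(t)\leq1/(2\alpha^3)$. In both cases $\Pi(T)\leq e^{\kappa/2}-1\leq C\min(\kappa,\kappa^{1/4})$, because $\kappa$ is bounded.

Estimate (\ref{single}) is Lemma \ref{construction} if $\alpha\leq1/100$. Otherwise it holds with $\lambda=-1/\alpha$.
\end{proof}

The lower bound does not involve the drift of the risky asset, so one may expect that the favourable trades do not need this asset at all. This is true, provided that investors with different horizons act together.

\begin{corollary}\label{bank}
Under the assumptions of Theorem \ref{main}, there are a finite set of dates $\mathcal{T}\subset[0,T]$ and variables $\xi_t\in L^2(\F_t)$, $t\in\mathcal{T}$, not all zero, such that
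\[
\sum_{t\in\mathcal{T}}\frac{\xi_t}{B_t}\leq0\quad\text{a.s.}\qquad\text{and}\qquad\E\xi_t\geq c\min\big(\kappa^{1/2},\kappa^{1/8}\big)\sd(\xi_t)\quad\text{for every }t\in\mathcal{T}.
\]
\end{corollary}

The first inequality says that the signed amounts $\xi_t$ can be withdrawn from a bank account opened with zero balance, leaving no debt at the end.

\begin{proof}
Let $\mathcal{T}$ be the set of dates used for the lower bound in Theorem \ref{main}, and let $s>0$ be the square root of that bound. In the Hilbert space $\prod_{t\in\mathcal{T}}L^2(\F_t)$ consider the convex cones
\[
\mathcal{C}_1=\big\{(\E_t[\chi]/B_t)_t:0\leq\chi\in L^\infty\big\},\qquad\mathcal{C}_2=\big\{(M_t)_t:\sd(M_t)<s\,\E M_t\text{ for all }t\in\mathcal{T}\big\}.
\]
They are disjoint by Lemmas \ref{short} and \ref{long}, and $\mathcal{C}_2$ is open and nonempty. By the Hahn-Banach theorem there is a nonzero $(\xi_t)$ such that $\sum_t\E[\xi_tM_t]$ is nonpositive on $\mathcal{C}_1$ and nonnegative on the closure of $\mathcal{C}_2$. The former property gives the first inequality. For the second, take $M_t=1-s(\xi_t-\E\xi_t)/\sd(\xi_t)$ at one date and zero at the others, with $M_t=1$ if $\xi_t$ is constant.
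\end{proof}

\begin{remark}
Let $\alpha=0$. By Theorem \ref{main}, no $\lambda\in\Lambda$ keeps Sharpe ratios bounded over all horizons. For $\bs^2T^3\geq1$ the least possible maximum over $[0,T]$ is of order $\bs^{1/4}T^{3/8}$. A bounded $\lambda$, as in \cite[Theorem 4.1]{TZ}, is very far from this. For $p=1,2$ we then have $Z_T^p=\mathcal{E}(-p\int\lambda\,dW)_Te^{O(T)}$, and the corresponding Girsanov drift changes $\log B_T$ by $O(T^2)$. Hence $\log\E M_T^p=p^2\bs^2T^3/6+O(T^2)$, and
\[
\log K_\lambda(T)=\bs^2T^3/3+O(T^2),\qquad T\to\infty.
\]
\end{remark}

\section{Example - prices of risk with finite memory}

The kernel (\ref{kernel}) depends on the running minimum $B^*$. We now show that for $\alpha>0$ and $T=\infty$ such dependence on the distant past cannot be avoided.

\begin{definition}
We say that $\lambda\in\Lambda$ has finite memory if there is $h>0$ such that for all $h\leq s\leq t$ the variable $Z_t/Z_s$ is measurable with respect to the completion of $\sigma(r_u:s-h\leq u\leq t)$.
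\end{definition}

This covers every element of $\Lambda$ of the form $\lambda(r_t,t)$ with a Borel function $\lambda$, as well as functions of $t$ and of the path of $r$ on $[t-h,t]$.

\begin{theorem}\label{memory}
Let $\alpha>0$. Every $\lambda\in\Lambda$ with finite memory satisfies
\[
\sup_{t\geq0}K_\lambda(t)\geq\exp\left\{\frac{\bs^2}{2\alpha^3}\right\},
\]
and equality holds for $\lambda=-\bs/\alpha$.
\end{theorem}

\begin{proof}
The equality follows from (\ref{gauss}). For the inequality, let $r_0=\bar\theta=0$ and $v=\bs^2/(2\alpha^3)$, and suppose that $K=\sup_tK(t)$ is finite. Fix $\Delta>0$ and set
\[
s_j=h+j(2\Delta+h),\qquad O_j=(s_j,s_j+2\Delta),\qquad j\geq0.
\]
Let $\G$ be generated by the path of $r$ outside all the windows $O_j$, and $\G_j$ by the path outside $O_j$. Given $\G$, the pieces of the path in the windows are independent bridges.

\emph{Step 1. Some windows have almost no influence on the kernel.} The variable $Y_j=M_{s_{j+1}}/M_{s_j}$ depends only on the path on $[s_j-h,s_{j+1}]$, and this interval meets no window except $O_j$. So the $Y_j$ are independent given $\G$, and $\E[Y_j|\G]=\E[Y_j|\G_j]$. These conditional expectations are positive, and they are finite because $M_{s_{j+1}}$ is integrable. Put
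\[
D_j=\frac{Y_j}{\E[Y_j|\G]},\qquad a_j=\E\big[\sqrt{D_j}\,\big|\,\G\big]\in(0,1].
\]
Then $m_{s_n}=\E[m_{s_n}|\G]\prod_{j<n}D_j$. H\"older's inequality gives $1\leq(\E\sqrt{m_{s_n}})^{2/3}K^{1/3}$. Hence, by the Cauchy-Schwarz inequality,
\begin{equation}\label{product}
\frac1K\leq\big(\E\sqrt{m_{s_n}}\big)^2\leq\E\prod_{j<n}a_j^2\leq\E\exp\Big\{-\sum_{j<n}(1-a_j)\Big\}.
\end{equation}

By Gebelein's inequality \cite{Geb}, functions of two jointly Gaussian variables cannot be more strongly correlated than the variables themselves. Together with the Markov property, it shows that a function of the path before $s$ and a function of the path after $t\geq s$ have correlation at most $e^{-\alpha(t-s)}$ in absolute value. Each $a_j$ depends only on the path on $[s_j-h,s_{j+1}]$, so $\Var\sum_{j<n}a_j=O(n)$. If we had $\limsup_j\E a_j<1$, the right hand side of (\ref{product}) would tend to zero, which is impossible. So along a subsequence
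\[
\E\big(\sqrt{D_j}-1\big)^2=2-2\E a_j\to0.
\]

Let $\bar m_j=\E[m_{s_{j+1}}|\G_j]$. The differences $m_{s_{j+1}}-\bar m_j=(D_j-1)\bar m_j$ are bounded in $L^2$ and tend to zero in probability along this subsequence. Therefore, along it,
\begin{equation}\label{close}
\|m_{s_{j+1}}-\bar m_j\|_{3/2}\to0.
\end{equation}

\emph{Step 2. The forward measure in the middle of such a window.} Let
\[
t_j=s_j+\Delta,\qquad R_j=B_{s_{j+1}}/B_{t_j},\qquad\xi_j=\exp\{r_{t_j}/\alpha\}.
\]
Since $\Var(r_t/\alpha)\leq v$, we have $\|\xi_j\|_2\leq e^v$, and the variables $\xi_j$, $R_j$, $1/R_j$ are bounded in every $L^p$, $p<\infty$, uniformly in $j$. By Jensen's inequality,
\begin{equation}\label{denominator}
\E[\bar m_jR_j]\geq\frac1{\E[\bar m_j/R_j]}\geq\frac1{\sqrt K\,\|1/R_j\|_2}.
\end{equation}
From (\ref{basic}), (\ref{close}) and (\ref{denominator}) we obtain, along the subsequence,
\begin{equation}\label{test}
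\sqrt Ke^v\geq\E[m_{t_j}\xi_j]=\frac{\E[m_{s_{j+1}}R_j\xi_j]}{\E[m_{s_{j+1}}R_j]}=\frac{\E[\bar m_jR_j\xi_j]}{\E[\bar m_jR_j]}+o(1).
\end{equation}

Given $\G_j$, the pair $(r_{t_j}/\alpha,\log R_j)$ is Gaussian. By the formulas for the bridge, its first coordinate has mean and variance
\[
\mu_j=\frac{g_j}{2\alpha\cosh\alpha\Delta}\qquad\text{and}\qquad v\tanh(\alpha\Delta),\qquad\text{where }g_j=r_{s_j}+r_{s_j+2\Delta},
\]
and the covariance of the two coordinates is $v\tanh(\alpha\Delta)\tanh(\alpha\Delta/2)$. Consequently,
\[
\E[R_j\xi_j|\G_j]=\E[R_j|\G_j]\,e^{\mu_j+\gamma(\Delta)},\qquad\gamma(\Delta)=v\tanh(\alpha\Delta)\left(\frac12+\tanh\frac{\alpha\Delta}2\right).
\]
Let $\widetilde{\E}$ be the expectation under the probability with density proportional to $\bar m_jR_j$. Since $\bar m_j$ and $\mu_j$ are $\G_j$-measurable, the last fraction in (\ref{test}) equals $e^{\gamma(\Delta)}\widetilde{\E}e^{\mu_j}$, which is at least $\exp\{\gamma(\Delta)-\widetilde{\E}|\mu_j|\}$. Moreover, by (\ref{denominator}),
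\[
\widetilde{\E}|g_j|\leq\log\widetilde{\E}e^{|g_j|}\leq\log\Big(K\,\big\|R_je^{|g_j|}\big\|_2\,\|1/R_j\|_2\Big)\leq C'(1+\Delta)^2,
\]
because $g_j$ and $\log R_j$ are centered Gaussian with variances at most $2\bs^2/\alpha$ and $(\Delta+h)^2\bs^2/(2\alpha)$. Here $C'$ depends only on $K$, $h$, $\alpha$ and $\bs$. Passing to the limit in (\ref{test}), we get
\[
\frac12\log K+v\geq\gamma(\Delta)-\frac{C'(1+\Delta)^2}{2\alpha\cosh\alpha\Delta}.
\]
The right hand side tends to $3v/2$ as $\Delta\to\infty$, so $\log K\geq v$.
\end{proof}

\end{document}
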